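\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\dR}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}

\title{A folk theorem for Markov games with frequent actions and incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-zero-sum games in which each of finitely many players privately observes his own Markov chain, actions are public, and a public randomization device is available. The chains are independent, exogenous, and irreducible or constant; payoffs may depend on all of them. Under a rank condition and an interiority condition, we prove that the set of exact Nash equilibrium payoffs converges as the stage duration vanishes, for each full-support prior and all but countably many discount rates. The limit is described by a continuous-time control system for beliefs and promised payoffs. If some type-independent play is strictly individually rational, there is no exceptional rate, and the limit is generated by finitely many rounds of revelation. In a class of oligopoly games, though not in general, it is also the limit of the sequential equilibrium payoffs.
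\end{abstract}

\noindent{\bf A.M.S. classification:} 91A15, 91A20, 91A27, 60J27

\section{Introduction}

A firm knows its own costs, which change from time to time, and sees only the prices of its rivals. Such situations are modelled as dynamic games in which private types follow Markov chains, see Athey and Bagwell (2008), Escobar and Toikka (2013), and H\"orner, Takahashi and Vieille (2015). The known folk theorems for these games let the discount factor tend to one while the transition matrix stays fixed. Types are then short-lived relative to the horizon of the players.

Cardaliaguet, Rainer, Rosenberg and Vieille (2013), henceforth CRRV, studied another limit. Stages become short while the discount rate and the transition rates stay fixed in physical time, so that private information remains persistent. They solved the two-player zero-sum case as a benchmark. Later work, such as Sorin (2018), Gensbittel (2019) and Ashkenazi-Golan, Rainer and Solan (2020), is also zero-sum. To our knowledge, the limit set of exact equilibrium payoffs has been determined in two boundary cases only. In P\k{e}ski and Wiseman (2015) the state changes, but it is public. In P\k{e}ski (2008, 2014) types are private, but they never change, and each player knows his own payoffs. Hart (1985) allows general payoffs, with one informed player, a constant type and no discounting.

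We treat types that are both private and changing, with any number of players and with interdependent values. Assuming a rank condition and the existence of a \emph{thread}, an interiority condition adapted from P\k{e}ski (2014), we show that the Nash equilibrium payoffs converge for all but countably many discount rates, and we identify the limit (Theorem \ref{th1}). With two players, the limit values of CRRV appear in it as a state constraint. With private values, irreducible chains and enough actions to report types, a thread exists at all small discount rates as soon as some feasible payoff exceeds the stationary minmax (Theorem \ref{th2}). If some type-independent play is strictly individually rational, convergence holds without exception, and the limit is the closure of a set generated by three elementary operations (Theorem \ref{th3}). Constant types are allowed, so we also obtain a limit theorem for discounted repeated games with incomplete information and interdependent values.

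Convergence cannot be taken for granted: equilibrium payoff sets of stochastic games may diverge as players become patient (Renault and Ziliotto (2020)). The difficulty here is that a player who reveals information at random must be exactly indifferent, even after very unlikely histories, and that revelation may go on forever. Our starting point is the recursive method of Abreu, Pearce and Stacchetti (1990), together with the separation of revealing from non-revealing phases used by Hart and P\k{e}ski. We add three arguments. Errors in payoffs are cancelled by steering a linear control system, and the motion of the types is itself a source of controllability. Errors in beliefs are contained by the contraction theorem of Birkhoff (1957). The slack that these corrections require comes from a small decrease of the discount rate, through the familiar device of a random restart.

Section \ref{sec:model} contains the model and the statements, and Section \ref{sec:ex} applications. Theorems \ref{th1} and \ref{th3} are proved in Sections \ref{sec:proof} and \ref{sec:pool}. The analysis of threats and the proof of Theorem \ref{th2} are in the appendix.

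\section{Model and main results}\label{sec:model}

\subsection{Model}

There is a finite set $I$ of at least two players. Player $i$ has a finite set of types $S^i$ and a finite set of actions $A^i$, with $|A^i|\ge2$. Put $S=\prod_iS^i$, $A=\prod_iA^i$ and $\Pi=\prod_i\Delta(S^i)$. The payoff functions are $g^i:S\times A\to[-1,1]$. The types $(s^i_t)_{t\ge0}$ are independent Markov chains with generators $R^i$ and semigroups $P^i_t$. \emph{Each $R^i$ is assumed to be either irreducible or zero.} We write $R$ and $P_t$ for the generator and the semigroup of the product chain.

Given $h>0$ and initial laws $p\in\Pi$, the game $G_h(p)$ is played at times $0,h,2h,\dots$. At time $kh$, each player learns his current type and a uniform random variable is drawn publicly. The players then choose a profile $a_k\in A$, which is observed by all and is held until the next stage. Payoffs are not observed. Player $i$ maximizes\footnote{As in Sorin (2018), payoffs accrue during the stage. CRRV freeze the state within a stage, which changes payoffs by $O(h)$. Cheap talk can be included by duplicating actions.}
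\[
\E\int_0^\infty re^{-rt}g^i(s_t,a_{\lfloor t/h\rfloor})\,dt .
\]
Let $W=\prod_i\dR^{S^i}$. For $p$ with full support, $E_h(p)\subset W$ is the set of Nash equilibrium payoffs, the payoff of each player being listed conditionally on his initial type.

Let $V=(\dR^S)^I$. For $\mu\in\dR^A$, we put $g(\mu)=\sum_a\mu(a)g(\cdot,a)\in V$. For $c\in V$ and $p\in\Pi$, we define $c[p]\in W$ by
\[
c[p]^i(s^i)=\sum_{s^{-i}}p^{-i}(s^{-i})\,c^i(s^i,s^{-i}).
\]
The operators $P_t$ and $R$ act on each component of $V$, and they act on $W$ through $P^i_t$ and $R^i$. With $pP_t=(p^iP^i_t)_i$, independence gives $(P_tc)[p]=P_t(c[pP_t])$. Playing $\mu\in\Delta(A)$ forever yields $c_\mu[p]$, where $c_\mu=r(r-R)^{-1}g(\mu)$. Norms are sup norms unless indicated, and the constant $C$ may change from line to line.

\subsection{Threats and plans}

A \emph{position} is a pair $(p,w)\in\Pi\times W$ of a public belief and a \emph{promise}. Given strategies $\sigma^{-i}$ in $G_h(p)$, let $b^i(\sigma^{-i})\in\dR^{S^i}$ be the \emph{best-reply vector}, which lists the largest payoff that each initial type of player $i$ can obtain. Put
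\[
m^i_h(p,w)=\sup_{\sigma^{-i}}\ \min_{s\in S^i}\big(w^i(s)-b^i(\sigma^{-i})(s)\big),\qquad m_h=\min_im^i_h .
\]
Thus $m^i_h$ measures how far below their promise all types of player $i$ can be held simultaneously.

\begin{proposition}\label{prop:threat}
As $h\to0$, $m^i_h$ converges uniformly on bounded sets to a function $m^i$ which is Lipschitz, and concave in $w$. Moreover $m^i\ge m^i_h-C\sqrt h$ for $h\le1$.
\end{proposition}

We call $m=\min_im^i$ the \emph{margin}. With two players $i$ and $j$, the minmax theorem gives
\begin{equation}\label{two}
m^i(p,w)=\min_{q\in\Delta(S^i)}\big(\langle q,w^i\rangle-v^i(q,p^j)\big),
\end{equation}
where $v^i$ is the limit value of the zero-sum game with payoff $g^i$. CRRV (Section 6) characterize $v^i$ as the viscosity solution of a Hamilton--Jacobi equation.

We next define three moves. Each leads from a position $(p,w)$, its \emph{origin}, to finitely many positions, its \emph{ends}.

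\begin{itemize}
\item A \emph{lottery} writes $w$ as a convex combination of vectors $w_l$. Its ends are the positions $(p,w_l)$.

\item An \emph{exchange} is a round of simultaneous messages, as in Amitai (1996) and P\k{e}ski (2014). It is given by maps $x^i:S^i\to\Delta(A^i)$. Let $\bar x^i=\sum_sp^i(s)x^i(\cdot|s)$. There is one end $(p_a,w_a)$ for each $a$ in the support of $\bigotimes_i\bar x^i$, and $p^i_a$ is the posterior given $a^i$. For all $i$, all $s\in S^i$ and all $a^i$ with $\bar x^i(a^i)>0$, we require
\begin{equation}\label{IC}
w^i(s)\ \ge\ \sum_{a^{-i}}\bar x^{-i}(a^{-i})\,w^i_a(s),\quad\text{with equality if }p^i(s)x^i(a^i|s)>0.
\end{equation}

\item A \emph{pooling path} has a duration $\tau>0$ and a measurable control $\mu:[0,\tau]\to\Delta(A)$. It is the solution, starting from $(p,w)$, of
\begin{equation}\label{ODE}
\dot p^i_t=p^i_tR^i,\qquad \dot w_t=r\big(w_t-g(\mu_t)[p_t]\big)-Rw_t .
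\end{equation}
Its end is $(p_\tau,w_\tau)$. In integral form,
\begin{equation}\label{INT}
w=\int_0^\tau re^{-rt}(P_tg(\mu_t))[p]\,dt+e^{-r\tau}P_\tau w_\tau .
\end{equation}
\end{itemize}

A \emph{cycle} is a lottery, followed by an exchange from each of its ends, followed by a pooling path from each resulting end. The lottery and the exchanges may be trivial.

\begin{definition}
A \emph{plan} is a set $K$ of positions, together with a cycle from each of them whose ends lie in $K$. All promises that occur must lie in a bounded set, and all durations in a compact subset of $(0,\infty)$. The \emph{margin} of the plan is the infimum of $m$ over $K$ and over its pooling paths. We put
\[
\calE(p)=\mathrm{cl}\,\{w:\ (p,w)\text{ belongs to a plan with positive margin}\}.
\]
A \emph{thread} is a vector $c\in V$ such that all positions $(p,c[p])$, $p\in\Pi$, belong to one plan with positive margin.
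\end{definition}

\begin{remark}\label{lin}
Let $\theta\ge0$ and $c\in V$. Replacing each position $(p,w)$ of a lottery or an exchange by $(p,\theta w+c[p])$ gives a move of the same kind, because $\sum_{a^{-i}}\bar x^{-i}(a^{-i})c[p_a]^i=c[p]^i$. Also, \eqref{INT} is linear in the promises and the control. Hence, for $\theta\in[0,1]$ and $\mu^0\in\Delta(A)$, a plan remains a plan when promises are replaced by $\theta w+(1-\theta)c_{\mu^0}[p]$ and controls by $\theta\mu+(1-\theta)\mu^0$.
\end{remark}

\subsection{Results}

The rank condition says that the payoffs of type-independent plays have full dimension. It does not depend on $r$.

\begin{description}
\item[R] Let $p\in\Pi$ and $q\in W$. If $\langle q,(P_tg(a))[p]\rangle$ is independent of $a\in A$ for every $t\ge0$, then $q=0$.
\end{description}

Convergence of sets refers to the Hausdorff distance.

\begin{theorem}\label{th1}
Assume \textbf{R}, and let $p$ have full support. Let $J$ be the set of discount rates at which a thread exists. For all but countably many $r\in J$,
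\[
\lim_{h\to0}E_h(p)=\calE(p).
\]
If all types are constant, this holds for every $r\in J$.
\end{theorem}

The stage duration is absent from the definition of $\calE(p)$, and so are the continuations that follow observable deviations. These are summarized by the state constraint $m>0$. When $S$ is a singleton, \textbf{R} is the full dimensionality condition of Fudenberg and Maskin (1986), and a thread is a feasible and strictly individually rational payoff. In general, a thread is a strictly individually rational outcome in which the payoff of a player does not depend on what the others believe about him. It is thus akin to the belief-free equilibria of H\"orner and Lovo (2009). The exceptional set may depend on $p$, and we do not know whether it can be nonempty.

The next result gives threads in the setting of Escobar and Toikka (2013). Values are \emph{private} if $g^i$ does not depend on $s^{-i}$. When all chains are irreducible, we denote by $\pi=\bigotimes_i\pi^i$ the invariant law, and we define the stationary minmax
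\[
\underline v^i=\min_{y^{-i}\in\prod_{j\ne i}\Delta(A^j)}\ \sum_{s^i}\pi^i(s^i)\max_{a^i}g^i(s^i,a^i,y^{-i}).
\]

\begin{theorem}\label{th2}
Assume \textbf{R}, private values, irreducible chains, and $|A^i|\ge|S^i|$ for all $i$. Assume that some rule $\mu:S\to\Delta(A)$ satisfies $\sum_s\pi(s)g^i(s^i,\mu(s))>\underline v^i$ for all $i$. Then $J$ contains an interval $(0,\bar r)$.
\end{theorem}

More can be said when the thread involves no revelation. Suppose that
\begin{equation}\label{slater}
m(p,c_{\mu^*}[p])>0\quad\text{for all }p\in\Pi,
\end{equation}
for some $\mu^*\in\Delta(A)$. By continuity we may take $\mu^*$ with full support, and we do so. Let $\calF$ be the smallest set of positions that contains every $(p,c_{\mu^*}[p])$, and that contains the origin of every lottery, exchange, or pooling path within $\{m>0\}$, whose ends it contains. Write $\calF(p)$ for its section at $p$.

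\begin{theorem}\label{th3}
Assume \textbf{R} and \eqref{slater}, and let $p$ have full support. Then $E_h(p)$ converges to $\calE(p)$, and \textbf{P1} and \textbf{P2} hold.
\begin{description}
\item[P1] $\calE(p)$ is the closure of $\calF(p)$, and every point of $E_h(p)$ is within $C\sqrt h$ of it.
\item[P2] For each $w\in\calF(p)$ there is $N$ such that, for all small $h$, $w$ is the payoff of an equilibrium on whose path actions depend on types in at most $N$ stages.
\end{description}
\end{theorem}

\textbf{P2} does not follow from discounting alone. Stopping revelation at a late date changes the promises at that date, and the incentives could then unravel backwards.

\section{Examples and applications}\label{sec:ex}

\subsection{The two assumptions}

With constant types, \textbf{R} requires more action profiles than types. With changing types this is no longer so.

\begin{lemma}\label{lem:generic}
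Let $n_0$ be the largest dimension of a complex eigenspace of $R$. If $|A|>n_0|I|$, then \textbf{R} holds for almost every $g$. The same is true among private-value games, with $n_0$ the largest dimension of an eigenspace of one of the $R^i$.
\end{lemma}

For generic transition rates $n_0=1$, and the inequality then holds because $|A|\ge2^{|I|}$.

\begin{proof}
Fix $a_0\in A$. If \textbf{R} fails at $(p,q)$, the nonzero vector $(q^i\otimes p^{-i})_i$ annihilates $P_t(g(a)-g(a_0))$ for all $t$ and $a$. The complex vectors with this property form a subspace which is invariant under the transpose of $R$, so it contains an eigenvector. Each eigenspace has dimension at most $n_0|I|\le|A|-1$. For $g$ outside a proper algebraic set, the $|A|-1$ linear forms $g(a)-g(a_0)$ have no common nonzero root in any of these spaces. With private values, argue in $W$ instead of $V$.
\end{proof}

The next lemma provides revealing threads with interdependent values.

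\begin{lemma}\label{lem:static}
Assume $|A^i|\ge|S^i|$ for all $i$. Let $\mu:S\to\Delta(A)$, and put $f^i(s)=g^i(s,\mu(s))$. Suppose that $f^i(s)>g^i(s,\mu(\hat s^i,s^{-i}))$ whenever $\mu(\hat s^i,s^{-i})\ne\mu(s)$. Suppose also that, for each $i$, some mixed actions $y^{-i}$ satisfy $f^i(s)>\max_{a^i}g^i(s,a^i,y^{-i})$ for all $s$. Then $J=(0,\infty)$.
\end{lemma}

\begin{proof}
In each cycle, let the players report their types and then use the control $\mu(\hat s)$ for a time $\eta$, where $\hat s$ is the reported profile. Let $c$ solve
\[
c(s)=\int_0^\eta re^{-rt}\big(P_tg(\mu(s))\big)(s)\,dt+e^{-r\eta}(P_\eta c)(s),
\]
and let every cycle start and end at positions $(p,c[p])$. A report affects only the integral, which equals $r\eta\,g(s,\mu(\hat s))+O(\eta^2)$. So \eqref{IC} holds for small $\eta$. As $\eta\to0$, $c$ tends to $r(r-R)^{-1}f$, and the pooling paths have length $O(\eta)$. Repeating $y^{-i}$ shows that the margin is positive.
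\end{proof}

\subsection{One informed player}

Suppose that only player 1 has more than one type, and write $w=(w^1,\beta)$, where $\beta$ lists the payoffs of the other players.

\begin{corollary}
Under \textbf{R} and \eqref{slater}, the set $\calF$ of Theorem \ref{th3} is the smallest set that contains all positions $(p,c_{\mu^*}[p])$ and is
\begin{itemize}
\item[(i)] convex in $(p,\beta)$ for fixed $w^1$, and convex in $(w^1,\beta)$ for fixed $p$;
\item[(ii)] stable when $w^1(s)$ is increased at a type with $p(s)=0$;
\item[(iii)] backward invariant under \eqref{ODE} inside $\{m>0\}$.
\end{itemize}
\end{corollary}

\begin{proof}
The first operation in (i) is an exchange with two messages, the second is a lottery, and (ii) is an exchange with one message. Conversely, take any exchange. For each $a^1$, average its ends over $a^{-1}$. By \eqref{IC}, the resulting promise of player 1 can be raised to $w^1$ using (ii). Averaging over $a^1$ then gives the origin.
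\end{proof}

Property (i) is the biconvexity of Hart (1985) and Aumann and Hart (1986). It takes the place of the concavity constraint in the equation of CRRV, while (iii) takes the place of their first-order inequality.

\subsection{Oligopoly and sequential equilibria}

Call the game an \emph{oligopoly} if the following hold for each player $i$, in every state:
\begin{itemize}
\item some fixed action guarantees him a nonnegative payoff;
\item some fixed profile $\underline a_i$ gives him $0$, and no deviation from it gives him more;
\item some fixed profile $\overline a_i$ gives him a positive payoff and gives $0$ to the others.
\end{itemize}

\begin{corollary}\label{cor:seq}
In an oligopoly satisfying \textbf{R}, for every $r>0$ and every $p$ with full support, the Nash and the sequential equilibrium payoffs both converge to $\calE(p)$.
\end{corollary}

\begin{proof}
Here $m^i_h(p,w)=\min_sw^i(s)$. The uniform mixture of the $\overline a_i$ satisfies \eqref{slater}, so Theorem \ref{th3} applies. By Section \ref{step2}, each point of $\calE(p)$ is approached by Nash equilibria in which all promises on the path exceed some $\gamma>0$ independent of $h$. We replace the threats in these equilibria by punishments in the manner of Fudenberg and Maskin (1986).

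To punish $i$, play $\underline a_i$ during $\lceil\tau/h\rceil$ stages, ignoring deviations of $i$. Then repeat a fixed finite sequence of profiles $\overline a_j$, in which $\overline a_i$ has frequency $\ep$ and each other $\overline a_j$ has frequency at least $1/|I|$. Any other deviation starts the punishment of a deviator. Let $g_0=\min_{j,s}g^j(s,\overline a_j)$. Up to $O(h)$, and in every state:
\begin{itemize}
\item the punishment of $i$ is worth at most $\ep$ to him;
\item restarting it from its second phase costs him at least $\ep g_0(1-e^{-r\tau})$;
\item if $\tau$ is small, every other player expects at least $g_0/(2|I|)$ throughout.
\end{itemize}
Fix such a $\tau$, and a rational $\ep<\min(\gamma,g_0/(2|I|))$. For small $h$, these punishments deter observable deviations, and they are sequentially rational whatever the beliefs.

Before any observable deviation, the belief of a player about the others is the public belief, whatever his private history. The prescribed behavior is then optimal for every type in the support of the public belief. We let the other types play best replies, which does not affect their opponents. Together with any consistent beliefs, this is a sequential equilibrium. (Only a finite partition of each public draw is used.)
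\end{proof}

An example is price competition with privately known Markov costs and unit demand, as in Athey and Bagwell (2008). Take a finite price grid that contains a price below all costs, the reservation price, which exceeds all costs, and a price at which nothing is sold. If $\chi^i\in\dR^{S^i}$ is the cost vector of firm $i$, then \textbf{R} holds when $\mathbf 1,\chi^i,R^i\chi^i,(R^i)^2\chi^i,\dots$ span $\dR^{S^i}$ for each $i$. This is automatic with two cost levels.

In general, Nash cannot be replaced by sequential in our theorems. The reason is the one found by P\k{e}ski and Wiseman (2015) for public states.

\medskip
\noindent{\bf Example.} Player 1 has two types, which switch at rate $r$, and he works or rests. Player 2 is uninformed, and she rewards or punishes. If she punishes, he gets $0$ and she gets $-7$. If she rewards, she gets $1$ when he works and $0$ otherwise; type 1 gets $4$; type 2 gets $-1$ when he works and $0$ otherwise. (Payoffs can be rescaled to $[-1,1]$.) The payoff differences $(0,-1;1)$ and $(4,0;7)$, and the image of the first under $R$, span $W$. So \textbf{R} holds. Each player can be held to $0$, while work and reward forever yields $(\frac73,\frac23;1)$. Hence \eqref{slater} holds, and this point is in $\calE(p)$.

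In a sequential equilibrium, let $\phi_s$ be the infimum over public histories of the best-reply payoff of type $s$. Type 2 can rest until his type changes, so $\phi_2\ge\phi_1/2-o(1)$. After any history, player 2 expects a nonnegative payoff, so she expects to punish with discounted frequency at most $1/8$. Type 1 can draw a fictitious private history from her belief, and follow the equilibrium with a simulated chain until his true type changes. Thus $\phi_1\ge2-\frac12+\phi_2/2-o(1)$. It follows that $\phi_2\ge1-o(1)$, so $(\frac73,\frac23;1)$ is not a limit of sequential equilibrium payoffs.

\section{Proof of Theorem \ref{th1}}\label{sec:proof}

We first show that equilibria form a plan with almost nonnegative margin, and next that plans with positive margin yield exact equilibria. We then close the gap by varying $r$. Upper and lower limits of sets are taken in the sense of Kuratowski. Since the sets $E_h(p)$ are uniformly bounded, equality of the two limits with a nonempty set implies Hausdorff convergence.

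\subsection{Step 1: from equilibria to plans}

A strategy is \emph{Markov} if it depends only on the public history and the current type. Given the public draws, the probability of a history of actions and a profile of current types is a product of one factor per player, and the factor of $j$ depends only on $p^j$ and on his strategy. Replace this strategy by the conditional law of his action given the public history and his current type. By induction on the stage, his factors are unchanged. Hence his ex ante payoff and the best-reply vectors of the others are unchanged, whatever they play. We may therefore restrict equilibria and threats to Markov strategies. Public beliefs then stay in $\Pi$, and are updated player by player.

\begin{lemma}\label{lem:outer}
Let $h\le1$, and let $K_h$ be the set of positions $(p,b)$ such that $b$ lists the best-reply vectors in some Markov equilibrium of $G_h(p)$. Then $K_h$ is a plan with margin at least $-C\sqrt h$, with promises of norm at most $1$, and with all durations equal to $h$.
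\end{lemma}

\begin{proof}
Let $b_\omega$ list the best-reply vectors given the first public draw $\omega$, so that $b=\E b_\omega$. For almost every $\omega$, the first-stage actions $x^i$ are optimal for all types in the support of $p^i$, and the continuation after each profile $a$ of positive probability is an equilibrium of $G_h(p_aP_h)$. Let $b_{\omega,a}$ be its best-reply vectors. Let $(p_a,w_a)$ be the origin of the pooling path of duration $h$ and constant control $a$ that ends at $(p_aP_h,b_{\omega,a})\in K_h$. The dynamic programming equation for best replies gives \eqref{IC} with origin $(p,b_\omega)$. The mean of a bounded random vector is a finite convex combination of its values on any event of probability one. This provides the lottery.

Finally, $m_h\ge0$ on $K_h$, and each pooling path stays within $Ch$ of its end. Proposition \ref{prop:threat} gives the bound on the margin.
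\end{proof}

When $p$ has full support, the section of $K_h$ at $p$ is $E_h(p)$.

\subsection{Step 2: from plans to exact equilibria}\label{step2}

Let $\dR^A_0$ be the set of vectors of $\dR^A$ whose coordinates sum to zero.

\begin{lemma}\label{lem:steer}
Assume \textbf{R}, and let $\eta>0$. There is $C_\eta$, independent of $r$, such that for all $p\in\Pi$ and $e\in W$, some continuous $\nu:[0,\eta]\to\dR^A_0$ satisfies
\[
\int_0^\eta re^{-rt}(P_tg(\nu_t))[p]\,dt=e,\qquad |\nu_t|\le C_\eta\,r^{-1}e^{r\eta}|e| .
\]
\end{lemma}

\begin{proof}
Let $L_t:\dR^A_0\to W$ be the map $\nu\mapsto(P_tg(\nu))[p]$. It is analytic in $t$, so \textbf{R} implies that the Gramian $\Gamma_p=\int_0^\eta L_tL_t^*\,dt$ is positive definite. By continuity, $\Gamma_p^{-1}$ is bounded on $\Pi$. Take $\nu_t=r^{-1}e^{rt}L_t^*\Gamma_p^{-1}e$.
\end{proof}

Let $\calN_h$ be the set of positions $(p,w)$ such that, in some equilibrium of $G_h(p)$, the best-reply vector of each player $i$ is at most $w^i$, with equality on the support of $p^i$. Its sections are convex, and equal $E_h(p)$ when $p$ has full support.

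A cycle is \emph{playable} if the pooling path issued from each $(p_a,w_a)$ has the following properties. It lasts a whole number of stages. Its control is a pure profile on each stage, equal to $a$ on the first. At the end of each stage, $m_h>2(e^{rh}-1)$.

\begin{lemma}\label{lem:verif}
Suppose that each position of a set $K'$ is the origin of a playable cycle with ends in $K'\cup\calN_h$, all promises lying in a bounded set. Then $K'\subset\calN_h$.
\end{lemma}

\begin{proof}
The public draw performs the lottery. The players use the $x^i$ in the first stage of the cycle, and then follow the pure control. At the end they start the next cycle, or an equilibrium if the end is in $\calN_h$. If player $i$ alone plays an action of probability zero, the others hold him at least $2(e^{rh}-1)$ below his promise for the end of that stage. If this happens in the first stage, the promise is read on the path obtained by replacing his action with a fixed action in the support of $\bar x^i$.

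Whatever player $i$ does, until the stage of such a deviation included, the types of the others have law $p^{-i}$ given his information, where $p$ is the current public belief. An observable deviation gains at most $2(1-e^{-rh})$ in the current stage, and loses at least as much afterwards. By \eqref{IC} and \eqref{INT}, his accumulated payoff plus the discounted promise to his current type is therefore a supermartingale. Here we stop the process when a threat or an equilibrium of $\calN_h$ begins, and take the bound on his payoff from then on as the last promise. If he conforms and his initial type is in the support, his type stays in the support of the public belief, and the process is a martingale. Since promises are bounded, the result follows.
\end{proof}

\begin{proposition}\label{prop:inner}
Assume \textbf{R}. Let $K$ be a plan with margin $\gamma>0$, whose controls give weight at least $\kappa>0$ to every profile. There is $\ep>0$ such that, for all small $h$,
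\[
(p,w+e)\in\calN_h\quad\text{whenever }(p,w)\in K\text{ and }|e|\le\ep .
\]
\end{proposition}

\begin{proof}
Let the durations lie in $[\eta,T]$. Constants may depend on the plan, but not on $\ep$ or $h$. For two probabilities with the same support, consider Hilbert's distance
\[
\rho(q,q')=\log\max_{s,s'}\frac{q(s)q'(s')}{q'(s)q(s')},
\]
the maximum being over the support; put $\rho=\infty$ if the supports differ. Bayesian updating with a common $x^i$ does not increase $\rho$. If $R^i$ is irreducible, $P^i_{\eta/2}$ has positive entries, and by Birkhoff (1957) such a matrix is a strict contraction for $\rho$. Hence there is $\delta<1$ such that, for $t,t'\in[\eta/2,T]$,
\begin{equation}\label{birk}
\rho(qP^i_t,q'P^i_{t'})\le\delta\rho(q,q')+C|t-t'| .
\end{equation}
Write $p'\sim p$ if $\rho(p'^i,p^i)\le\ep$ for all $i$, and $p'^i=p^i$ when $R^i=0$. We apply Lemma \ref{lem:verif} to
\[
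K'=\{(p',w+e):\ (p,w)\in K,\ p'\sim p,\ |e|\le\ep\}.
\]
Take such a position, and consider the cycle from $(p,w)$. Keep its lottery, adding $e$ to each promise. Keep the maps $x^i$ of each exchange. Under $p'$ they induce laws $\bar x'^i$ with the same supports as $\bar x^i$ and within $C\ep$ of them, and posteriors $p'_a\sim p_a$. Put
\begin{equation}\label{corr}
w'^i_a=w^i_a+e^i+\sum_{\tilde a^{-i}}\big(\bar x^{-i}-\bar x'^{-i}\big)(\tilde a^{-i})\,w^i_{(a^i,\tilde a^{-i})} .
\end{equation}
Both sides of \eqref{IC} are then shifted by exactly $e^i$. So we have an exchange, and $|w'_a-w_a|\le C\ep$.

Let the pooling path from $(p_a,w_a)$ have control $\mu$, duration $\tau$ and final promise $w_\tau$. By \eqref{INT} and Lemma \ref{lem:steer}, there is $\nu$, with $|\nu|\le C\ep$, such that the path from $(p'_a,w'_a)$ with control $\mu+\nu$ also has final promise $w_\tau$. This path stays within $C\ep$ of the original one. We fix $\ep$ so small that $\mu+\nu$ takes values in $\Delta(A)$ and that $m\ge\gamma/2$ along the path.

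We now replace $\mu+\nu$ by a pure control $\hat\mu$ on $[0,\tau']$, where $\tau'=h\lfloor\tau/h\rfloor$. Play $a$ in the first stage. In each later stage, play a profile whose total weight under $\mu+\nu$ up to the end of that stage most exceeds the time it has been played so far. At the end of each stage, these deficits sum to zero and are at least $-h$. Hence $|\int_0^t(\hat\mu-\mu-\nu)|\le Ch$ for all $t\le\tau'$. After an integration by parts in \eqref{INT}, we see that the path from $(p'_a,w'_a)$ with control $\hat\mu$ stays within $Ch$ of the previous one.

For small $h$, we thus have $m_h\ge\gamma/4$ along this path, by Proposition \ref{prop:threat}, and its final promise is within $\ep$ of $w_\tau$. By \eqref{birk}, $p'_aP_{\tau'}\sim p_aP_\tau$ as soon as $\delta\ep+Ch\le\ep$. The new cycle is therefore playable and ends in $K'$.
\end{proof}

By Remark \ref{lin}, with $\mu^0$ uniform and $\theta$ close to $1$, every plan with positive margin is arbitrarily close to one to which Proposition \ref{prop:inner} applies. Hence, for every $r$ and every $p$ with full support,
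\begin{equation}\label{inner}
\calE(p)\subset\liminf_{h\to0}E_h(p).
\end{equation}
In particular, a thread $c$ satisfies $|c[p]|\le1$ for all such $p$, and therefore $|c|\le1$.

\subsection{Step 3: varying the discount rate}

We now indicate the discount rate by a subscript on $m$ and $\calE$, and we write $\overline E_r(p)=\limsup_{h\to0}E_h(p)$. Fix $r'<r$ and a thread $c$ at rate $r'$, with margin $\gamma>0$. Put
\[
\zeta=r-r',\qquad\theta=r'/r,\qquad\bar c=r(r-R)^{-1}c .
\]

\begin{lemma}\label{lem:restart}
For every position, $m_{r'}\big(p,\theta w+(1-\theta)\bar c[p]\big)\ge\theta\,m_r(p,w)+(1-\theta)\gamma$.
\end{lemma}

\begin{proof}
Fix $i$ and a small $h$. Let the public device select a time $T\in\{h,2h,\dots\}$, which exceeds $kh$ with probability $e^{-\zeta kh}$ and is disclosed only when it occurs. Until $T$, the opponents of $i$ use an almost optimal Markov threat for the rate $r$. From $T$ on, they use a threat for the rate $r'$ which holds him below $c[p_T]^i-\gamma+o(1)$, where $p_T^{-i}$ is the current belief about them. It can be chosen from a finite list, by continuity in the belief.

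Fix a strategy and an initial type $s$ of player $i$. His payoff before $T$, at rate $r'$, is within $O(h)$ of $\theta$ times the payoff at rate $r$ of the play in which $T$ never occurs. So it is at most $\theta(w^i(s)-m_r(p,w))+o(1)$. His payoff after $T$ is at most $\E[e^{-r'T}(c^i(s_T)-\gamma)]+o(1)$. As $T$ is independent of the types, this converges to
\[
\int_0^\infty\zeta e^{-rt}\big((P_tc)[p]^i(s)-\gamma\big)dt=(1-\theta)\big(\bar c[p]^i(s)-\gamma\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:mono}
If $w\in\overline E_r(p)$, then $\theta w+(1-\theta)\bar c[p]\in\calE_{r'}(p)$.
\end{proposition}

\begin{proof}
Let $K_h$ be the plan of Lemma \ref{lem:outer} at rate $r$. We build a plan at rate $r'$ that follows $K_h$ and switches to the thread with intensity $\zeta$. Fix $\mu^0\in\Delta(A)$, and let $d\in V$ solve
\[
d=\int_0^hr'e^{-r't}(1-e^{-\zeta t})P_tg(\mu^0)\,dt+e^{-r'h}P_h\big(e^{-\zeta h}d+(1-e^{-\zeta h})c\big).
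\]
As $h\to0$, $d$ tends to $\zeta(r-R)^{-1}c=(1-\theta)\bar c$. With each $z=(p,w)\in K_h$ we associate two positions,
\[
z'=(p,\ \theta w+d[p]),\qquad z''=\big(p,\ e^{-\zeta h}(\theta w+d[p])+(1-e^{-\zeta h})c[p]\big).
\]
From $z'$, use the lottery and the exchanges of $z$, transformed as in Remark \ref{lin}. Replace each control $\mu_t$ by $e^{-\zeta t}\mu_t+(1-e^{-\zeta t})\mu^0$. We have $r'e^{-r't}e^{-\zeta t}=\theta re^{-rt}$. So \eqref{INT} and the equation for $d$ show that a pooling path that ended at $y\in K_h$ now ends at $y''$. From $z''$, start with a lottery between $z'$ and $(p,c[p])$, merged with the lotteries of their cycles.

These positions, together with the plan of the thread, form a plan at rate $r'$. The positions $z'$ and $z''$ and the new pooling paths are uniformly within $o(1)$ of positions $(p,\theta w+(1-\theta)\bar c[p])$ with $(p,w)\in K_h$. By Lemmas \ref{lem:outer} and \ref{lem:restart}, their margin is at least $(1-\theta)\gamma-o(1)$. So $\theta E_h(p)+d[p]\subset\calE_{r'}(p)$ for small $h$, and we let $h\to0$.
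\end{proof}

We can now conclude. Fix $w\in W$ and, for $r\in J$, put
\[
\alpha(r)=\mathrm{dist}(w,\overline E_r(p))+2\log r,\qquad\beta(r)=\mathrm{dist}(w,\calE_r(p))+2\log r .
\]
Both are finite, and $\alpha(r)\le\beta(r)$ by \eqref{inner}. If $r'<r$ are in $J$, Proposition \ref{prop:mono} shows that each point of $\overline E_r(p)$ is within $2(1-\theta)\le2\log(r/r')$ of $\calE_{r'}(p)$. That is, $\beta(r')\le\alpha(r)$. The open intervals $(\alpha(r),\beta(r))$ are thus pairwise disjoint, and only countably many are nonempty. Letting $w$ range over a countable dense set, we get $\overline E_r(p)=\calE_r(p)$ for all but countably many $r\in J$. With \eqref{inner}, this proves the convergence.

If all types are constant, a change of the time unit shows that neither these sets nor the existence of a thread depend on $r$. The exceptional set is then empty or equal to $(0,\infty)$. Being countable, it is empty.

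\section{Proof of Theorem \ref{th3}}\label{sec:pool}

Write $c^*=c_{\mu^*}$ and $\gamma^*=\min_pm(p,c^*[p])>0$. The positions $(p,c^*[p])$ form a plan $K^*$, with trivial exchanges and control $\mu^*$.

\subsection{Step 1: phasing out revelation}

Let $(p,w)\in K_h$. Take $\kappa$ proportional to $\sqrt h$, with a constant so large that the margin of $K_h$ is at least $-\kappa\gamma^*/2$. We may assume $\kappa<1$. For a large integer $N$, put $\theta_j=(1-\kappa)(1-j/N)$, $0\le j\le N$. We follow the cycles of $K_h$ during $N$ epochs of $\lceil1/h\rceil$ cycles each, and modify them as follows.

Suppose that epoch $j$ starts at $(q,z)\in K_h$, and that the modified promise is $\theta_jz+(1-\theta_j)c^*[q]$. Lemma \ref{lem:steer}, with $\eta=1$ and $e=(\theta_j-\theta_{j+1})(z-c^*[q])$, gives $\nu$ with $|\nu|\le C/N$. Extend it by zero after time $1$, and put
\[
d_t=\int_t^\infty re^{-r(u-t)}P_{u-t}g(\nu_u)\,du\ \in V .
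\]
At time $t$ of the epoch, replace each promise $w_t$, held at belief $p_t$, and each control $\mu_t$ by
\[
\theta_{j+1}w_t+(1-\theta_{j+1})c^*[p_t]+d_t[p_t]\qquad\text{and}\qquad\theta_{j+1}\mu_t+(1-\theta_{j+1})\mu^*+\nu_t .
\]
Since $d_0[q]=e$, the epoch starts with the required promise. For large $N$ the controls lie in $\Delta(A)$, because $1-\theta_{j+1}\ge\kappa$ and $\mu^*$ has full support. By Remark \ref{lin}, the modified moves form cycles. By concavity, their margin is at least $\kappa\gamma^*/2-C/N>0$. At the end of the epoch $d_t=0$, so epoch $j+1$ starts with a promise of the required form.

Since $\theta_N=0$, this finite tree of moves ends in $K^*$. Its origin is therefore in $\calF$, and the tree together with $K^*$ is a plan with positive margin. Thus every point of $E_h(p)$ is within $2\kappa$ of $\calF(p)\cap\calE(p)$. With \eqref{inner}, this proves the convergence. It will also prove \textbf{P1} once \textbf{P2} is established.

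\subsection{Step 2: implementing a finite tree}

Call $(p,w)$ \emph{robust} if it has a neighborhood with the following property: for all small $h$, $\calN_h$ contains every position $(p',w')$ of this neighborhood such that $p'^i=p^i$ whenever $R^i=0$. Let $\calU$ be the set of positions $(p,w)$ such that $(p,\underline w)$ is robust for some $\underline w\le w$ which coincides with $w$ on the supports of the $p^i$. By Proposition \ref{prop:inner}, the positions of $K^*$ are robust. We check that $\calU$ is stable under the three operations.

For lotteries, this follows from the convexity of the sections of $\calN_h$.

Consider a pooling path within $\{m>0\}$ whose end is in $\calU$. At this end, beliefs about irreducible chains have full support. So $w_\tau$ exceeds $\underline w_\tau$ only at types of probability zero of players with $R^i=0$. Raising such coordinates preserves robustness, so the end is itself robust. Round the control as in Proposition \ref{prop:inner}. From any position close to the origin, we obtain a playable cycle that ends close to $(p_\tau,w_\tau)$. By Lemma \ref{lem:verif}, the origin is robust.

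Consider finally an exchange with ends in $\calU$, and let $(p_a,\underline w_a)$ be the associated robust positions. Put
\[
\underline w^i(s)=\max_{a^i:\ \bar x^i(a^i)>0}\ \sum_{a^{-i}}\bar x^{-i}(a^{-i})\,\underline w^i_a(s)\ \le\ w^i(s).
\]
If $p^i(s)x^i(a^i|s)>0$, the maximum is attained at $a^i$ and equals $w^i(s)$. If $p^i(s)=0$, redefine $x^i(\cdot|s)$ to select a maximizer. This gives an exchange from $(p,\underline w)$ in which equality holds in \eqref{IC} whenever $x^i(a^i|s)>0$. From a nearby position $(p',\underline w+e)$, the same maps $x^i$ and the correction \eqref{corr} define an exchange with ends close to the $(p_a,\underline w_a)$. One stage of $a$ moves these ends by $O(h)$. They are then in $\calN_h$, and remain so when all promises are lowered by a small constant independent of $h$. So $m_h$ is bounded away from zero there, and the cycle is playable. By Lemma \ref{lem:verif}, $(p,\underline w)$ is robust.

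Hence $\calF\subset\calU$. When $p$ has full support, each $w\in\calF(p)$ thus lies in $E_h(p)$ for all small $h$. It is obtained from $K^*$ by finitely many operations, and the equilibrium we have built uses types in at most one stage for each exchange. This proves \textbf{P2}.

\appendix
\section{Technical results}

\subsection{Proof of Proposition \ref{prop:threat}}

The functions $m^i_h$ are Lipschitz uniformly in $h$, and public randomization makes them concave in $w$. We claim that, if $\eta=\ell h\le1$ with $\ell$ an integer,
\begin{equation}\label{coarse}
m^i_h\ge m^i_\eta-C\sqrt\eta-C/\ell .
\end{equation}
Payoffs are continuous in the stage duration, uniformly over strategy profiles. So, taking $\ell=\lfloor\eta/h\rfloor$ for a fixed $\eta$, we deduce from \eqref{coarse} that $\liminf_{h\to0}m^i_h\ge m^i_\eta-C\sqrt\eta$. All the assertions follow.

To prove \eqref{coarse}, take Markov strategies $\sigma^{-i}$ in $G_\eta(p)$. In $G_h(p)$, the opponents of $i$ divide time into blocks of $\ell$ stages and keep a virtual history of $G_\eta(p)$. It records the public draws and their own actions in the first stages of the blocks, and virtual actions $\tilde a_k$ of player $i$. In the first stage of block $k$, each opponent $j$ plays as $\sigma^j$ prescribes. Let $y^j_k$ be the law of this action given the virtual history. In the remaining stages of the block, he plays $y^j_k$ independently, ignoring his type.

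The virtual actions are chosen as in Blackwell (1956). Let $\alpha_k\in\Delta(A^i)$ be the empirical distribution of the actions of $i$ in block $k$, and put
\[
D_k=\sum_{l<k}(\alpha_l-\delta_{\tilde a_l})\otimes y^{-i}_l\ \in\dR^A .
\]
Let $\tilde a_k$ maximize $\langle D_k,\delta_{a^i}\otimes y^{-i}_k\rangle$ over $a^i$. Then $|D_{k+1}|_2^2\le|D_k|_2^2+2$, so $|D_k|_2\le\sqrt{2k}$.

Fix a strategy and an initial type of $i$ in $G_h(p)$, and put $\omega_k=(1-e^{-r\eta})e^{-rk\eta}$. Types change during a block with probability $O(\eta)$. So his payoff is within $C(\eta+1/\ell)$ of
\[
U=\E\sum_k\omega_k\,g^i(s_{k\eta},\alpha_k,y_k^{-i}).
\]
Let $\tilde U$ be the same expression with $\tilde a_k$ in place of $\alpha_k$. Summation by parts gives
\[
|U-\tilde U|\le\E\sum_k|D_{k+1}|_2\,\big|\omega_kg^i(s_{k\eta},\cdot)-\omega_{k+1}g^i(s_{(k+1)\eta},\cdot)\big|_2\le C\eta\sum_k\omega_k\sqrt{k+1}\le C\sqrt\eta .
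\]

The virtual actions define a strategy of $i$ in $G_\eta(p)$. Indeed, at time $k\eta$ he can simulate block $k-1$, drawing his intermediate types given the two endpoints, the intermediate public draws, and the type-independent actions of the others. It remains to compare $\tilde U$ with the payoff of this strategy against $\sigma^{-i}$. Let $p^j_k$ and $\hat p^j_k$ be the beliefs about $s^j_{k\eta}$ before and after the first stage of block $k$. The difference is at most $C\eta+\sum_{j\ne i}\sum_k\omega_k\E|\hat p^j_k-p^j_k|_1$. As in CRRV (Section 4.2), the relation $p^j_{k+1}=\hat p^j_kP^j_\eta$ gives
\[
\E|\hat p^j_k-p^j_k|_2^2\le\E|p^j_{k+1}|_2^2-\E|p^j_k|_2^2+C\eta .
\]
The sum of the right-hand sides with weights $\omega_k$ is $O(\eta)$. By the Cauchy--Schwarz inequality, the difference is $O(\sqrt\eta)$. This proves \eqref{coarse}.

\subsection{Proof of Theorem \ref{th2}}

Put $v^i=\sum_s\pi(s)g^i(s^i,\mu(s))$. The feasible vectors $v$ form a polytope. We may therefore assume that $v$ maximizes $\langle\alpha,v\rangle$ for some $\alpha$ with positive coordinates, while still satisfying $v^i>\underline v^i$. We choose successively a small $\ep$, a large integer $n$, and a small $r$. Put $T=n\ep$ and $T_1=\sqrt\ep\,T$. The constants $C$ do not depend on these choices. The thread alternates a pooling phase of length $T_1$ and a reporting phase of length $T$.

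\medskip
\noindent{\bf The reporting phase.} This is a variant of the credible reporting mechanism of Escobar and Toikka (2013). It has $n$ periods of length $\ep$. At the start of period $k$, the players simultaneously report types. A profile $\hat s_k$ is recorded, and the control is $\mu(\hat s_k)$ during the period.

The first reports are recorded as they are. Later reports are processed in a fixed order of the players. The \emph{context} of player $i$ in period $k$ is $u=(\hat s_{k-1},(\hat s^j_k)_{j<i})$. For $s\in S^i$, his counter $D^i(u,s)$ is the sum, over the earlier periods $l\ge1$ with context $u$, of $\mathbf 1_{\hat s^i_l=s}-P^i_\ep(\hat s^i_{l-1},s)$. His report $s$ is recorded if $D^i(u,s)\le n^{2/3}$. Otherwise it is overwritten by a type with the smallest counter.

The counters for a given context sum to zero and never exceed $n^{2/3}+1$, so they are $O(n^{2/3})$. Let $N(s)$ count the recorded profiles equal to $s$, and $N(s,s')$ the recorded transitions. Induction on the players gives $N(s,s')=N(s)P_\ep(s,s')+O(n^{2/3})$. Hence $N/n\to\pi$ as $n\to\infty$, uniformly over all reports.

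If player $i$ is truthful, his counters are martingales with bounded increments until he is first overwritten, whatever the others do. By Kolmogorov's inequality, he is overwritten with probability $O(n^{-1/3})$. His type changes within a period with probability $O(\ep)$. So, if $n$ is large and $rT\le\ep$, each of his initial types secures a discounted payoff of at least $rT(v^i-C\ep)$ over the phase. On the other hand, the law of the state converges to $\pi$, so the $\alpha$-weighted sum of the ex ante payoffs is at most $rT(\langle\alpha,v\rangle+C\ep)$.

For each prior $q$ with $q^i\ge\pi^i/2$ for all $i$, choose a Markov equilibrium of this finite reporting game. By the two bounds, its best-reply vectors $b(q)$ satisfy
\begin{equation}\label{near}
|b(q)-rTv|\le C\ep rT ,
\end{equation}
where $v$ is viewed as constant across types. As in Lemma \ref{lem:outer}, the equilibrium defines $n$ successive cycles, starting from $(q,b(q))$ and ending with the promise $0$.

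\medskip
\noindent{\bf The pooling phase.} Given $p\in\Pi$, put $q=pP_{T_1}$. For large $n$, $q^i\ge\pi^i/2$. Let $\mu^0$ be uniform, and put
\[
d=\int_0^{T_1}re^{-rt}P_tg(\mu^0)\,dt+e^{-rT_1}rTv\ \in V .
\]
We look for a pooling path of duration $T_1$ from $(p,d[p])$ to $(q,b(q))$, with control $\mu^0+\nu$. By \eqref{INT}, $\nu$ must have discounted payoff $e=e^{-rT_1}P_{T_1}(rTv-b(q))$.

By \eqref{near} and exponential mixing, for large $n$, $e$ is within $r\ep$ of a vector $\bar e$ which is constant across the types of each player, with $|\bar e|\le C\ep rT$. Let $\bar g(\nu)\in\dR^I$ be the mean of $g(\nu)$ under $\pi$. The map $\bar g$ sends $\dR^A_0$ onto $\dR^I$, as one sees by applying \textbf{R} to vectors proportional to $\pi^i$ in each component. So there is a constant $\nu^0$ with $(1-e^{-rT_1})\bar g(\nu^0)=\bar e$ and $|\nu^0|\le C\sqrt\ep$. By exponential mixing again, its discounted payoff over $[0,T_1]$ is within $Cr\sqrt\ep$ of $e$. Lemma \ref{lem:steer}, with $\eta=1$, cancels the remaining error by a further perturbation of size $C\sqrt\ep$. For small $\ep$, the resulting control takes values in $\Delta(A)$.

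\medskip
\noindent{\bf The thread.} Put $T'=T_1+T$, and let $c$ solve $c=d+e^{-rT'}P_{T'}c$. To each promise held at time $t\in[0,T']$ and belief $p_t$, add $e^{-r(T'-t)}(P_{T'-t}c)[p_t]$. By Remark \ref{lin}, we obtain finitely many successive cycles from each position $(p,c[p])$ to positions of the same form. They make up a plan.

As $r\to0$, with $\ep$ and $n$ fixed, $c$ and all the promises of this plan converge uniformly to the constant vector $(T_1\bar g(\mu^0)+Tv)/T'$, which is within $C\sqrt\ep$ of $v$. By repeating the mixed actions that define $\underline v^i$, the opponents hold every type of $i$ below $\underline v^i+o(1)$, uniformly in $h$. The margin is therefore positive when $\ep$ and then $r$ are small enough.

\end{document}
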